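# Smoothness of positivity certificates with and without $SL(2,\mathbb R)$-equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive binary form of degree $2d\ge4$ has many sum of squares certificates, and training a network to predict one begins with a choice of label. Lawrence and Harris chose the Gram matrix of maximal determinant, which is $SL(2,\mathbb R)$-equivariant. In this work, we ask whether a smoother label exists. We prove that their label is Hölder continuous with exponent exactly $1/d$, uniformly up to the boundary of the nonnegative cone, and that no $SL(2,\mathbb R)$-equivariant label does better. Surprisingly, a label that gives up this symmetry does better: the best possible exponent is exactly $2/(2d-1)$, and a rotation-equivariant label attains it. The gap has a concrete meaning for data augmentation. On data transformed by matrices of condition number at most $\kappa$, the Lipschitz constant needed to output valid certificates is of order $\kappa^{2d-3}$ in the worst case, and insisting on an equivariant label raises it to $\kappa^{2d-2}$. The upper bounds come from a Liouville equation on the hyperbolic plane. The lower bounds hold for every architecture.

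## 1 Introduction

Positivity verification is an appealing learning task because its answers can be checked. Any positive semidefinite Gram matrix of a polynomial proves that the polynomial is nonnegative, however the matrix was found. Lawrence and Harris (2023) trained networks to produce such matrices for binary forms. As the label of a form $p$ they used the analytic center $f(p)$, the Gram matrix of largest determinant. They proved that their $SL(2,\mathbb R)$-equivariant architecture cannot approximate $f$. Their best results came from normalized multilayer perceptrons with data augmentation and from rotation-equivariant networks.

These alternatives are universal on compact sets, so what limits them is quantitative: how rapidly does the label vary? The map $f$ is smooth at every positive form. However, applying a badly conditioned element of $SL(2,\mathbb R)$ and then normalizing moves any positive form close to a power of a linear form, which is the most singular kind of boundary point of the cone. Augmentation therefore probes the *boundary* regularity of the label. Since every Gram matrix is an equally good proof, we may also ask whether the analytic center was the right label. How smooth can a certificate be, and does equivariance cost anything?

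### 1.1 Our Contributions

We make three contributions, summarized in Table 1. First, we find the sharp modulus of continuity of the analytic center, globally and near every boundary form. Second, we show that it is the smoothest possible $SL(2,\mathbb R)$-equivariant certificate, while the smoothest certificate overall is strictly smoother. Third, we determine how the Lipschitz constant of a correct predictor must grow under augmentation.

| Label | Best Hölder exponent | Worst-case Lipschitz constant on augmented data |
|---|---|---|
| Analytic center | $1/d$ | $\kappa^{2d-2}$ |
| Best $SL(2,\mathbb R)$-equivariant label | $1/d$ | $\kappa^{2d-2}$ |
| Best label of any kind | $2/(2d-1)$ | $\kappa^{2d-3}$ |

*Table 1: Results for forms of degree $2d\geq 4$. Every entry is both an upper and a lower bound. In the last column of the last row, the predictor may depend on $\kappa$.*

### 1.2 Related Work

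**Equivariant learning** Lawrence and Harris (2023) and Liu and Kileel (2026) study which maps can be approximated by polynomial covariants with learned invariant coefficients. Dym, Lawrence and Siegel (2024) show that canonicalization can force discontinuities. These results concern particular ways of building equivariant models. Ours concern the labels themselves.

**Polynomial problems** Delzell (1982) constructed continuously varying sums of squares for quadratic forms, and showed that for quartics in several variables they must be discontinuous at $(X^2+Y^2)^2$. For binary forms, spectral factorization and the classical bound on the perturbation of roots give a certificate with Hölder exponent $1/(2d)$. General error bounds for linear matrix inequalities give exponents that decay exponentially in the singularity degree (Sturm, 2000). The set of all certificates of a fixed form is studied by Chua et al. (2017) and Scheiderer (2018), and Harris (2024) studies its interaction with transvectants. We are not aware of earlier sharp exponents, for the analytic center or for the best selection.

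**Blaschke products** The analytic center is the inverse of a Hankel matrix, and hence a Bezoutian (Nesterov, 2000; Michałek et al., 2016). This ties it to finite Blaschke products with prescribed critical points, and so to Liouville's equation (Heins, 1962; Kraus and Roth, 2011; Semmler and Wegert, 2017). We use this known dictionary, together with the principle that a Blaschke product is nearly a hyperbolic isometry away from its critical points (McMullen, 2009; Ivrii, 2018). What we add is an estimate for the linearized equation that is uniform over all root configurations.

## 2 Preliminaries

**Forms** Fix $d\ge2$. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $d$, unless another dependence is stated. Let $V(k)$ be the space of real binary forms of degree $k$. We dehomogenize by $p(t)=p(t,1)$ and write $[t^j]p$ for a coefficient. Let $P\subset V(2d)$ be the cone of nonnegative forms and $P^\circ$ its interior, the positive forms. The boundary $\partial P$ consists of the nonnegative forms with a real projective zero. Put
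$$e=(x^2+y^2)^d,\qquad m(p)=\min_{x^2+y^2=1}p(x,y).$$

**Gram matrices** We identify a real symmetric matrix $Q=(Q_{ij})_{0\le i,j\le d}$ with the kernel $Q(s,t)=\sum Q_{ij}s^it^j$, and write $a\otimes a$ for $a(s)a(t)$. Any fixed matrix norm will do. Let $\pi(Q)$ be the form $Q(t,t)$, and let
$$\operatorname{Gram}(p)=\{Q\succeq0:\pi(Q)=p\}.$$
Its elements are the matrices $\sum a_i\otimes a_i$ with $p=\sum a_i^2$. It is nonempty and compact for $p\in P$, and its elements satisfy $\|Q\|\lesssim\|p\|$.

If $w\in V(d)$ has $d$ distinct real roots, then every square in a decomposition of $w^2$ vanishes at all of them. Hence $\operatorname{Gram}(w^2)=\{w\otimes w\}$. By compactness, Gram matrices of forms tending to $w^2$ tend to $w\otimes w$.

**The Riemann sphere** For a form $p$ of degree $k$, put $|p|_z=|p(z)|/(1+|z|^2)^{k/2}$ and $\|p\|=\max_z|p|_z$. The chordal metric is
$$[z,c]=\frac{|z-c|}{\sqrt{(1+|z|^2)(1+|c|^2)}}\le1 .$$
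The function $z\mapsto|p|_z$ has Lipschitz constant $\lesssim\|p\|$ in this metric. For $k=2d$, so does the signed function $p(t)/(1+t^2)^d$ on the real circle. If $c_1,\dots,c_k$ are the projective roots of $p$, then $|p|_z$ is a constant times $\prod[z,c_j]$, and so
$$|p|_z\ge\|p\|\prod_j[z,c_j].\tag{1}$$

Let $d\omega=dA/(\pi(1+|z|^2)^2)$, which gives mass $\tau^2$ to a chordal disk of radius $\tau\le1$. If $\delta(z)$ is the distance from $z$ to a set of at most $2d$ points and $0<\tau\le1$, then
$$\int\log\big(1+(\tau/\delta)^k\big)\,d\omega\lesssim\begin{cases}\tau^2,&3\le k\le 2d,\\ \tau^2\log(2/\tau),&k=2.\end{cases}\tag{2}$$

**The hyperbolic plane** On the upper half-plane $\mathbb H$, write $\Delta_h=(\operatorname{Im}z)^2\Delta$ and $dA_h=dA/(\operatorname{Im}z)^2$. Let $\rho(z)$ be the hyperbolic distance from $z$ to $i$. Since $\cosh\rho=(1+|z|^2)/(2\operatorname{Im}z)$,
$$e^{-2\rho}\,dA_h\le4\pi\,d\omega.\tag{3}$$

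## 3 Task: Choosing a certificate for every positive form

**Definition 1.** A *certificate map* is a continuous map $S$ on $P^\circ$ such that $S(p)\in\operatorname{Gram}(p)$ and $S(cp)=cS(p)$ for $c>0$. It is *equivariant* under a group if $S(p\circ g)=g^{[d]T}S(p)g^{[d]}$ for every $g$ in the group, where $g^{[d]}$ is the matrix induced on monomials of degree $d$. Its *modulus* is
$$M_S(\varepsilon)=\sup\big\{\|S(p)-S(p')\|:\ p,p'\in P^\circ,\ \|p\|,\|p'\|\le1,\ \|p-p'\|\le\varepsilon\big\}.$$

Homogeneity reflects the normalization that Lawrence and Harris apply to all of their models. The analytic center
$$f(p)=\operatorname*{argmax}_{Q\in\operatorname{Gram}(p)}\log\det Q$$
is an $SL(2,\mathbb R)$-equivariant certificate map. Our main result compares it with all others.

**Theorem 2.** *Let $d\ge2$, $\alpha=2/(2d-1)$ and $0<\varepsilon\le1$.*

*(a) The analytic center satisfies $M_f(\varepsilon)\lesssim\varepsilon^{1/d}$.*

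*(b) There is an $SO(2,\mathbb R)$-equivariant certificate map $S_*$ with $M_{S_*}(\varepsilon)\lesssim\varepsilon^{\alpha}$.*

*(c) Every certificate map $S$ satisfies $M_S(\varepsilon)\gtrsim\varepsilon^{\alpha}$.*

*(d) Every $SL(2,\mathbb R)$-equivariant certificate map $S$ satisfies $M_S(\varepsilon)\ge c_S\,\varepsilon^{1/d}$ for some $c_S>0$.*

To prove a Hölder bound with exponent $\beta\le1$, it suffices to treat pairs with norms in $[\frac12,1]$. Indeed, let $N\le1$ be the larger norm and $\varepsilon$ the distance. If $\varepsilon\ge N/2$, the bound follows from $\|S(p)\|\lesssim\|p\|$. Otherwise we divide by $N$ and use $N(\varepsilon/N)^\beta\le\varepsilon^\beta$.

## 4 Smoothness of certificates

In Section 4.1, we bound the variation of the analytic center by an area integral and prove Theorem 2(a). In Section 4.2, the same integral gives part (b). Section 4.3 contains the two lower bounds.

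### 4.1 The analytic center and Liouville's equation

Fix $p\in P^\circ$, with roots $c_1,\dots,c_d$ in $\mathbb H$. Let $q$ be the polynomial with roots $\bar c_1,\dots,\bar c_d$ and positive leading coefficient such that $p=|q|^2$ on $\mathbb R$. For $z\in\mathbb H$, define
$$u(z)=f(p)(z,\bar z),\qquad\sigma(z)=|p(z)|/u(z).$$
The following facts are essentially classical. We prove them in Appendix A.1.

**Lemma 3.** *The map $f$ is smooth on $P^\circ$ and $f(p)\succ0$. Moreover:*

*(a) $Q\preceq(d+1)f(p)$ for every $Q\in\operatorname{Gram}(p)$;*

*(b) $|p|\le u\le|q|^2\le2(d+1)u$ on $\mathbb H$;*

*(c) $\Delta_h\log u=1-\sigma^2$ on $\mathbb H$.*

Linearizing (c) produces the operator $L=-\Delta_h+2\sigma^2$. If $\sigma$ were identically $1$, the Green's function of $L$ would decay like $e^{-2\rho}$. The next lemma provides a test function with this decay wherever the roots lie, even if they collide or approach the real line.

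**Lemma 4.** *There is a positive $C^{1,1}$ function $\chi$ on $\mathbb H$ such that $\chi=1$ on $\{\rho\le1\}$, $L\chi\ge0$ almost everywhere, and $\chi+|\nabla_h\chi|\lesssim e^{-2\rho}$. The constant does not depend on $p$.*

*Proof.* By Lemma 3(b),
$$1\ge\sigma\ge\frac{|p|}{|q|^2}=\prod_{j=1}^d\tanh\frac{\operatorname{dist}_h(z,c_j)}2 .$$
Put $\rho_j=\rho(c_j)$ and $\rho_0=0$. Using $1-\tanh^2(s/2)\le4e^{-s}$ and the triangle inequality,
$$2-2\sigma^2\le8\sum_{j=1}^de^{-|\rho-\rho_j|}.\tag{4}$$
Define radial functions
$$\eta(\rho)=\min\Big(2,\ 16\sum_{j=0}^de^{-|\rho-\rho_j|/2}\Big),\qquad k=2-\eta,\qquad\chi(\rho)=\exp\Big(-\int_0^\rho k\Big).$$
We have $\eta=2$ on $[0,1]$, so $\chi=1$ there. Since $\int_0^\infty\eta\le64(d+1)$ and $0\le k\le2$, the decay estimate holds.

The radial Laplacian is $\chi''+\chi'\coth\rho$, so almost everywhere
$$L\chi/\chi=2\sigma^2-k^2+k'+k\coth\rho\ \ge\ \eta(3-\eta)-\eta'-(2-2\sigma^2).$$
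On the set where $\eta=2$, we have $\eta'=0$ almost everywhere, and the right side equals $2\sigma^2\ge0$. Where $\eta<2$, we have $\eta(3-\eta)\ge\eta$ and $|\eta'|\le\eta/2$. The right side is then at least $\eta/2-(2-2\sigma^2)$, which is nonnegative by (4). ∎

**Proposition 5.** *Let $p_0,p_1\in P^\circ$, let $r=p_1-p_0$, and let $u_i(z)=f(p_i)(z,\bar z)$. Then*
$$\|f(p_1)-f(p_0)\|\lesssim(\|p_0\|+\|p_1\|)\sum_{i=0,1}\int_{\mathbb H}\log\Big(1+\frac{|r(z)|}{u_i(z)}\Big)\,d\omega.\tag{5}$$

*Proof.* We first bound the derivative $X=Df(p)[r]$ at any $p\in P^\circ$. Put $\psi(z)=X(z,\bar z)/u(z)$. Since $f(p)\succ0$, this function extends smoothly to the Riemann sphere. In particular, it and its hyperbolic gradient are bounded. Differentiating Lemma 3(c) in the direction $r$ gives
$$L\psi=2\operatorname{Re}(\bar pr)/u^2,\qquad\text{so}\qquad|L\psi|\le2|r|/u.$$

Following Kato (1972), let $\psi_\tau=\sqrt{\psi^2+\tau^2}$ for $\tau>0$. Then $\Delta_h\psi_\tau\ge(\psi/\psi_\tau)\Delta_h\psi$, and hence
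$$L\psi_\tau\le|L\psi|+2\sigma^2\tau^2/\psi_\tau\le2|r|/u+2\tau.$$
Apply Green's identity to $\psi_\tau$ and $\chi$ on $\{\rho\le R\}$. The boundary terms are $O(e^{-2R}\sinh R)$. We have $L\chi\ge0$ almost everywhere, and $L\chi=2\sigma^2$ on $D=\{\rho\le1\}$. Letting $R\to\infty$ and then $\tau\to0$, and using (3), we obtain
$$\int_D\sigma^2|\psi|\,dA_h\le\int_{\mathbb H}\chi\frac{|r|}{u}\,dA_h\lesssim\int_{\mathbb H}\frac{|r|}{u}\,d\omega.$$

On $D$ we have $u\lesssim\|p\|$, so the left side is $\gtrsim\|p\|^{-3}\int_D|p|^2|X(z,\bar z)|\,dA_h$. This last integral is positive for every nonzero form $p$ and nonzero matrix $X$. By compactness and homogeneity it is $\gtrsim\|p\|^2\|X\|$. Therefore
$$\|Df(p)[r]\|\lesssim\|p\|\int_{\mathbb H}\frac{|r|}{u}\,d\omega.\tag{6}$$

Now let $p_s=p_0+sr$, with corresponding function $u_s$. The matrix $(1-s)f(p_0)+sf(p_1)$ lies in $\operatorname{Gram}(p_s)$, so Lemma 3(a) gives $(d+1)u_s\ge(1-s)u_0+su_1$. Also $|r|\le u_0+u_1$ by Lemma 3(b). For $s\le\frac12$, these combine to give $u_s\gtrsim u_0+s|r|$. Hence
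$$\int_0^{1/2}\frac{|r|}{u_s}\,ds\lesssim\log\Big(1+\frac{|r|}{u_0}\Big).$$
The range $s\ge\frac12$ is symmetric. Integrating (6) along the segment proves (5). ∎

*Proof of Theorem 2(a).* Let $\|p_0\|,\|p_1\|\in[\frac12,1]$ and $\|r\|=\varepsilon\le1$. Let $\delta_i$ be the chordal distance to the roots of $p_i$. By Lemma 3(b) and (1),
$$|r|/u_i\le|r|/|p_i|\le2\varepsilon/\delta_i^{2d}.$$
Now apply (5), and (2) with $k=2d$ and $\tau=\varepsilon^{1/(2d)}$. ∎

It follows that $f$ extends continuously to $P$. The extension is equivariant and homogeneous, and $f(p)\in\operatorname{Gram}(p)$.

Inequality (5) also extends to nonzero forms in $P$. To see this, apply it to $p_0+\tau e$ and $p_1+\tau e$ and let $\tau\to0$. The integrands converge almost everywhere, and they are bounded in $L^2(\omega)$ by (1), so the integrals converge.

### 4.2 A smoother certificate

The analytic center is more regular *along* the boundary than across it. The reason is that the difference of two boundary forms must vanish somewhere between their zeros.

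**Lemma 6.** *If $p_0,p_1\in\partial P$ have norm at most $1$, then $\|f(p_1)-f(p_0)\|\lesssim\|p_1-p_0\|^\alpha$.*

*Proof.* As before, assume that both norms lie in $[\frac12,1]$ and that $r=p_1-p_0$ has norm $\varepsilon\le1$. Put $\tau=\varepsilon^{1/(2d-1)}$. Let $t_i$ be a real projective zero of $p_i$, and let $\theta=[t_0,t_1]$. Then $r\ge0$ at $t_0$ and $r\le0$ at $t_1$, so
$$|r|_{t_0}+|r|_{t_1}\lesssim\varepsilon\theta.\tag{7}$$
Let $\delta(z)$ and $\delta^+(z)$ be the distances from $z$ to the nearest and the farthest root of $p_0$. Since $[z,t_0]\le\delta^+(z)$, we get $|r|_z\lesssim\varepsilon(\delta^+(z)+\theta)$.

We claim that $\theta\lesssim\delta^+(z)+\tau$ for every $z$. Suppose that $\theta>4\delta^+(z)$. Then every root of $p_0$ is within $\theta/2$ of $t_0$, and so at distance at least $\theta/2$ from $t_1$. By (1) and (7),
$$\theta^{2d}\lesssim|p_0|_{t_1}=|r|_{t_1}\lesssim\varepsilon\theta .$$
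Thus $\theta\lesssim\tau$, which proves the claim.

By (1) again, $|p_0|_z\gtrsim\delta^{2d-1}\delta^+$. Therefore
$$\frac{|r|}{u_0}\le\frac{|r|}{|p_0|}\lesssim\frac{\varepsilon(\delta^++\tau)}{\delta^{2d-1}\delta^+}\le\Big(\frac\tau\delta\Big)^{2d-1}+\Big(\frac\tau\delta\Big)^{2d}.$$
Since $2d-1\ge3$, inequality (2) bounds the term $i=0$ of (5) by a constant times $\tau^2=\varepsilon^\alpha$. The term $i=1$ is symmetric. ∎

*Proof of Theorem 2(b).* For every $p\in V(2d)$, define
$$S_*(p)=f\big(p-m(p)e\big)+m(p)f(e).\tag{8}$$
The function $m$ is Lipschitz, and $p-m(p)e\in\partial P$. By Lemma 6, $S_*$ is $\alpha$-Hölder on bounded subsets of $V(2d)$. It is homogeneous, and it is rotation-equivariant because $m$ and $e$ are rotation-invariant. Finally, $\pi(S_*(p))=p$ and $S_*(p)\succeq m(p)f(e)$. ∎

### 4.3 Lack of smoothness

Both lower bounds concern a single matrix entry, $\varphi(Q)=Q_{d-1,d-1}$. For $0<\lambda\le1$, put
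$$p_\lambda(x,y)=p(x,\lambda y)=\lambda^d\,(p\circ g_\lambda)(x,y),\qquad g_\lambda=\operatorname{diag}(\lambda^{-1/2},\lambda^{1/2}).$$
The matrix $g_\lambda$ lies in $SL(2,\mathbb R)$ and has condition number $1/\lambda$. This operation multiplies the coefficient of $t^j$ by $\lambda^{2d-j}$. It maps $\operatorname{Gram}(p)$ bijectively onto $\operatorname{Gram}(p_\lambda)$, and it multiplies $\varphi$ by $\lambda^2$. We therefore look for two forms that differ only in low degree, but whose certificates have different values of $\varphi$.

**Lemma 7.** *There are $p^+,p^-\in P^\circ$ such that $p^+(t)-p^-(t)$ has degree one and*
$$\min_{\operatorname{Gram}(p^+)}\varphi>\max_{\operatorname{Gram}(p^-)}\varphi .$$

*Proof.* Let $w$ be the monic polynomial with roots $t_1=0$, $t_2=\theta$, and $t_j=j-2$ for $3\le j\le d$. As $\theta\downarrow0$, the quantity $\sqrt{t_2}/|w'(t_2)|$ tends to infinity, while $\sqrt{t_j}/|w'(t_j)|$ stays bounded for $j\ne2$. We may therefore fix $\theta\in(0,1)$, and then a small $\beta>0$, so that $\ell(t)=t+\beta/w'(0)^2$ satisfies
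$$\frac{\sqrt{\ell(t_2)}}{|w'(t_2)|}>\sum_{j\ne2}\frac{\sqrt{\ell(t_j)}}{|w'(t_j)|}.\tag{9}$$
Put $p^+=w^2+\beta\ell$. It is monic and positive for $t\ge0$. For $t<0$ we have $|w(t)|\ge|w'(0)t|$, so
$$p^+(t)\ge w'(0)^2t^2+\beta t+\beta^2/w'(0)^2>0 .$$

Let $Q\in\operatorname{Gram}(p^+)$. One step of Cholesky factorization gives $Q=A\otimes A+\sum B_i\otimes B_i$, where $A$ is monic of degree $d$ and $\deg B_i\le d-1$. Comparing coefficients of $t^{2d-1}$ shows that $\deg(A-w)\le d-2$. Hence
$$\varphi(Q)=\varphi(w\otimes w)+\sum_i\big([t^{d-1}]B_i\big)^2.$$

Suppose that the last sum vanishes. Then the vector polynomial $F=(A-w,B_1,B_2,\dots)$ has degree at most $d-2$, so Lagrange interpolation gives
$$\sum_jF(t_j)/w'(t_j)=0.$$
However, $|F(t_j)|^2=p^+(t_j)=\beta\ell(t_j)$. By the triangle inequality, this contradicts (9).

By compactness, the minimum of $\varphi$ on $\operatorname{Gram}(p^+)$ strictly exceeds $\varphi(w\otimes w)$. Take $p^-=w^2+\beta'$ with $\beta'>0$ small, so that all of its Gram matrices are close to $w\otimes w$. ∎

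No such pair can differ by a constant, since adding a positive constant to $Q_{00}$ preserves both semidefiniteness and $\varphi$. An equivariant map, however, is unable to take advantage of this.

**Lemma 8.** *For every $SL(2,\mathbb R)$-equivariant certificate map $S$, there are $p\in P^\circ$ and $c>0$ with $\varphi(S(p+cy^{2d}))\ne\varphi(S(p))$.*

*Proof.* Suppose not. Let $Q\mapsto R_Q\in V(2d-4)$ be the linear map that sends $a\otimes a$ to the Hessian $a_{xx}a_{yy}-a_{xy}^2$. It is a multiple of the second transvectant, and it is equivariant. Direct computation gives
$$\begin{aligned}R_Q(1,0)&=2d(d-1)Q_{d,d-2}-(d-1)^2\varphi(Q)\\&=d(d-1)\,[t^{2d-2}]\pi(Q)-(d-1)(2d-1)\varphi(Q).\end{aligned}\tag{10}$$
Put $R(p)=R_{S(p)}$. By our supposition and (10), $R(p)(1,0)$ is constant along segments of $P^\circ$ in the direction $y^{2d}$.

For $v\in\mathbb R^2$, let $\ell_v(\xi)=\det(v,\xi)$, and let $D_v$ denote differentiation with respect to $p$ in the direction $\ell_v^{2d}$. Equivariance gives, in the sense of distributions,
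$$D_v\big[R(p)(v)\big]=0\qquad\text{for every }v.$$

Choose pairwise independent vectors $v_1,\dots,v_{2d-3}$. A form of degree $2d-4$ is a linear function of its values at these vectors. The operators $D_{v_j}$ commute, and their product annihilates each of these values. Hence
$$D_{v_1}\cdots D_{v_{2d-3}}R=0.$$
By continuity in the $v_j$, this holds for all choices of vectors. The powers $\ell_v^{2d}$ span $V(2d)$, so all derivatives of $R$ of order $2d-3$ vanish. Thus $R$ is a polynomial on $P^\circ$. (This is the familiar mechanism behind overdetermined systems of finite type; see Smith, 1970.)

Since $R$ is homogeneous of degree one, it is an equivariant linear map $V(2d)\to V(2d-4)$. By Schur's lemma, $R=0$.

Now let $w$ have $d$ distinct real roots, and let $p\to w^2$ within $P^\circ$. Then $S(p)\to w\otimes w$, so the Hessian of $w$ is zero. But after moving a simple root of $w$ to $(1,0)$, the first line of (10) shows that the Hessian is nonzero there. This is a contradiction. ∎

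*Proof of Theorem 2(c) and (d).* For (c), take $p^\pm$ from Lemma 7 and put $j=1$. For (d), take $p^+=p+cy^{2d}$ and $p^-=p$ from Lemma 8 and put $j=0$. In this case, equivariance and homogeneity give $\varphi(S(p^\pm_\lambda))=\lambda^2\varphi(S(p^\pm))$.

In both cases, the norms $\|p_\lambda^\pm\|$ are bounded above and below for $0<\lambda\le1$. There is also $\gamma>0$ such that
$$\|p_\lambda^+-p_\lambda^-\|=O(\lambda^{2d-j}),\qquad\big|\varphi(S(p_\lambda^+))-\varphi(S(p_\lambda^-))\big|\ge\gamma\lambda^2.\tag{11}$$
The constants depend only on $d$ in case (c), and also on $S$ in case (d). Scale both forms into the unit ball by a fixed factor, and take $\lambda$ to be a small multiple of $\varepsilon^{1/(2d-j)}$. ∎

Theorem 2 translates directly into a statement about approximating a label.

**Corollary 9.** *Let $\Lambda_S(\eta)$ be the least Lipschitz constant of a map within $\eta$ of $S$ on the positive forms of norm at most $1$. As $\eta\to0$,*
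$$\Lambda_f(\eta)\asymp\eta^{1-d},\qquad\Lambda_{S_*}(\eta)\asymp\eta^{3/2-d}.$$
*Up to constant factors, the first rate is optimal among $SL(2,\mathbb R)$-equivariant certificate maps, and the second among all certificate maps.*

*Proof.* We have $M_S(\varepsilon)\le\Lambda_S(\eta)\varepsilon+2\eta$. If $M_S(\varepsilon)\ge c\varepsilon^\beta$, choosing $c\varepsilon^\beta=4\eta$ gives $\Lambda_S(\eta)=\Omega(\eta^{1-1/\beta})$. Conversely, suppose that $S$ is $\beta$-Hölder. Replace each entry by $\inf_{p'}\big(S_{ij}(p')+\Lambda\|p-p'\|\big)$. The result is $O(\Lambda)$-Lipschitz and has error $O(\Lambda^{-\beta/(1-\beta)})$. ∎

**What is different?** Theorem 2(a) does not follow from stability of the feasible set, because *the analytic center is more stable than the set of which it is the center*. Consider
$$p=(t^2+1)(t^{2d-2}+\lambda^{2d-2}).$$
At $\lambda=0$, it has a unique Gram matrix, with $\varphi=1$. For $\lambda>0$, the Gram matrix obtained from the real and imaginary parts of $q$ has $\varphi=|\sum c_j|^2=(1+\gamma\lambda)^2$, for a constant $\gamma>0$. Thus neither spectral factorization nor the set $\operatorname{Gram}(p)$, in Hausdorff distance, has an exponent better than $1/(2d-2)$. This is smaller than $1/d$ for every $d\ge3$.

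## 5 Data augmentation

We now consider predictors that must output valid certificates on an augmented dataset, with no prescribed label. For compact $K\subset P^\circ$, let
$$X_\kappa=\Big\{\frac{p\circ g}{\|p\circ g\|}:\ p\in K,\ g\in SL(2,\mathbb R),\ \operatorname{cond}(g)\le\kappa\Big\}.$$
We say that $\mathcal N$ *certifies* $X_\kappa$ if $\mathcal N(p)\in\operatorname{Gram}(p)$ for all $p\in X_\kappa$. In this section, constants may depend on $K$, and $\kappa\to\infty$.

**Theorem 10.** *(a) For every $K$, some map with Lipschitz constant $O(\kappa^{2d-3})$ certifies $X_\kappa$. For a suitable two-element $K$, every map that certifies $X_\kappa$ has Lipschitz constant $\Omega(\kappa^{2d-3})$.*

*(b) For every $K$, the analytic center has Lipschitz constant $O(\kappa^{2d-2})$ on $X_\kappa$. For every $SL(2,\mathbb R)$-equivariant certificate map, there is a two-element $K$ for which its Lipschitz constant on $X_\kappa$ is $\Omega(\kappa^{2d-2})$.*

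*Proof.* **Lower bounds.** Take $K=\{p^+,p^-\}$ as in (11), and $\lambda=1/\kappa$. The norms of $p_\lambda^\pm$ are of order one and differ by $O(\lambda^{2d-j})$. The normalized inputs are therefore $O(\lambda^{2d-j})$ apart. The values of $\varphi$ on the two outputs differ by at least $c\lambda^2-O(\lambda^{2d-j})$. In case (a), this holds for any choice of Gram matrices, by Lemma 7. Since $2d-j\ge3$, the Lipschitz constant is $\Omega(\kappa^{2d-2-j})$.

**Upper bounds.** Let $p\in X_\kappa$ arise from the matrix $g$, and let $v_0$ be a unit vector in the direction that $g$ stretches least. If a unit vector $v$ makes angle $\theta$ with $v_0$, then $|gv|\ge\|g\|\max(|\sin\theta|,1/\kappa)$. By compactness of $K$,
$$p(v)\ge c\max(|\sin\theta|,1/\kappa)^{2d}.\tag{12}$$

For (b), this gives $m(p)\ge c\kappa^{-2d}$. Lemma 3(a) gives $(d+1)f(p)\succeq m(p)f(e)$. Together with (1) and Lemma 3(b), we obtain
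$$u(z)/(1+|z|^2)^d\gtrsim\max\big(\kappa^{-2d},\delta(z)^{2d}\big),$$
where $\delta$ is the distance to the roots of $p$. Each integral in (5) is then at most a constant times
$$\|r\|\int\frac{d\omega}{\max(\kappa^{-2d},\delta^{2d})}\lesssim\|r\|\,\kappa^{2d-2}.$$

For (a), let $\nu$ be a smooth, even probability density supported in the unit ball of $V(2d)$. With $S_*$ as in (8), set
$$\mathcal N(p)=\int S_*(p+\varepsilon h)\,\nu(h)\,dh,\qquad\varepsilon=c'\kappa^{1-2d}.$$
Since $\nu$ is even, $\pi(\mathcal N(p))=p$. Since $S_*$ is $\alpha$-Hölder, the Lipschitz constant of $\mathcal N$ on the unit ball is $O(\varepsilon^{\alpha-1})=O(\kappa^{2d-3})$.

It remains to check semidefiniteness. The forms $p+\varepsilon h$ need not be nonnegative, but we can bound their minima on average. By (12), $p(v)\ge c\kappa^{1-2d}|\sin\theta|$. Also $|h(v)-h(v_0)|\lesssim|\sin\theta|$. For $c'$ small, it follows that $m(p+\varepsilon h)\ge\varepsilon h(v_0)$. Hence
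$$\mathcal N(p)\succeq\Big(\varepsilon\int h(v_0)\,\nu(h)\,dh\Big)f(e)=0.\qquad∎$$

**Implications of these results.** For a bounded set of positive forms, the distance to the boundary governs the cost of learning a certificate, and augmentation reduces that distance. For octics, a correct predictor may need a Lipschitz constant of order $\kappa^5$, even when the original dataset has only two elements. Reproducing an equivariant label raises this to $\kappa^6$. Changing the label can therefore recover one factor of $\kappa$, and no more. These are worst-case statements about Lipschitz constants, and we make no claim about training dynamics.

## 6 Conclusion

We determined how smoothly a sum of squares certificate can depend on a binary form. The analytic center has the optimal Hölder exponent among $SL(2,\mathbb R)$-equivariant certificates, which supports its use as a label. Equivariance itself has a cost, however. A smoother equivariant certificate would have a polynomial Hessian component, which is impossible, whereas subtracting the minimum on the circle gives a certificate with the best exponent of all.

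We have not optimized the constants, and the one in Lemma 4 is exponential in $d$. It would be interesting to find their true growth, and to test whether the label $S_*$ is easier to learn in practice.

## A Technical Details

### A.1 Proof of Lemma 3

For small $\tau>0$, the form $p-\tau\pi(I)$ is nonnegative, and hence a sum of squares. Thus $\operatorname{Gram}(p)$ contains a positive definite matrix, and $f(p)\succ0$. The Hessian of $\log\det$ is negative definite, so $f$ is smooth by the implicit function theorem. Optimality says that $H=f(p)^{-1}$ is orthogonal to $\ker\pi$. Equivalently, $H$ is a Hankel matrix $(h_{i+j})$.

**(a)** For $Q\in\operatorname{Gram}(p)$, we have $\operatorname{tr}(HQ)=\operatorname{tr}(Hf(p))=d+1$. Hence $H^{1/2}QH^{1/2}\preceq(d+1)I$.

**(b)** Write $f(p)=\sum a_i\otimes a_i$. Then $u=\sum|a_i|^2\ge|\sum a_i^2|=|p|$. The function $\sum|a_i/q|^2$ is subharmonic on $\mathbb H$ and continuous on its closure in the sphere. It equals $1$ on the boundary, so $u\le|q|^2$. Finally, write $q=A+iB$ with $A$ and $B$ real polynomials. Applying (a) to $A\otimes A+B\otimes B$ gives
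$$|q|^2\le2(|A|^2+|B|^2)\le2(d+1)u.$$

**(c)** The matrix $H$ defines an inner product on polynomials of degree at most $d$, whose reproducing kernel is $f(p)(s,t)$. Choose one further moment $h_{2d+1}$ arbitrarily, so that the monic orthogonal polynomial of degree $d+1$ is defined. The Christoffel–Darboux formula then gives real polynomials $a,b$ with
$$f(p)(s,t)=\frac{a(s)b(t)-a(t)b(s)}{s-t},\qquad p=a'b-ab'.$$
Put $U=(\operatorname{Im}z)\,u=\operatorname{Im}(a\bar b)$. Expanding the products gives
$$UU_{z\bar z}-U_zU_{\bar z}=-\tfrac14|a'b-ab'|^2.$$
Thus $\Delta\log U=-|p|^2/U^2$. Subtracting $\Delta\log\operatorname{Im}z=-(\operatorname{Im}z)^{-2}$ proves (c). ∎

### A.2 Local exponents of the analytic center

**Proposition 11.** *Let $p_*\in\partial P$ be nonzero, and let $2k$ be the largest multiplicity of a real projective zero of $p_*$. Then $f$ is $1/k$-Hölder on a neighborhood of $p_*$ in $P$, and no larger exponent holds. In particular, $f$ is locally Lipschitz at forms whose real zeros are all double.*

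*Proof.* Constants here may depend on $p_*$. Let $p$ be a positive form near $p_*$. The roots of $q$ that are near nonreal roots of $p_*$ stay away from $\mathbb H$. The others form separated clusters, each with at most $k$ roots. Let $\delta$ be the distance to the roots of $q$. Then (1) and Lemma 3(b) give
$$u(z)/(1+|z|^2)^d\gtrsim\delta(z)^{2k}\quad\text{on }\mathbb H.$$
By (5) and (2), the local modulus of continuity is $O(\varepsilon^{1/k})$ if $k\ge2$, and $O(\varepsilon\log(1/\varepsilon))$ if $k=1$. These bounds pass to $P$ by continuity.

The graph of $f$ is semialgebraic. Its modulus on a closed ball in $P$ is therefore a semialgebraic function of $\varepsilon$, and so is asymptotic to a constant times a power of $\varepsilon$. For $k=1$, that power must be at least $1$, which removes the logarithm.

For sharpness, rotate so that $p_*=t^{2k}v(t)$ with $v\ge0$ and $v(0)>0$. Every square in a decomposition of $p_*$ is the square of a multiple of $t^k$, so $f(p_*)_{k-1,k-1}=0$.

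Let $p'=(t^{2k}+\lambda^{2k})v$. For a small fixed $\gamma>0$, the polynomial $t^{2k}+\lambda^{2k}-\gamma\lambda^2t^{2k-2}$ is nonnegative for every $\lambda$. Multiplying by $v$ and decomposing into squares gives $Q\in\operatorname{Gram}(p')$ with $Q_{k-1,k-1}\ge\gamma\lambda^2v(0)$. Lemma 3(a) extends to $P$, by applying it to $p'+\tau e$ and letting $\tau\to0$. Hence $f(p')_{k-1,k-1}\gtrsim\lambda^2$, while $\|p'-p_*\|\lesssim\lambda^{2k}$. ∎
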